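# Asymptotically Optimal Multi-level Crossing Minimization on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-level crossing minimization, the vertices on each level of a layered graph must be ordered so that few edges cross. We study the problem on random graphs with a fixed number $p\ge2$ of levels, $n$ vertices per level, and edge density $d$, where $nd(1-d)/\log n\to\infty$. On such graphs all orderings agree to first order, so everything that optimization can gain lies in the second-order term.

We determine this term. With high probability, the minimum number of crossings is
$$(p-1)d^2\binom n2^2-\Big(\frac{\kappa_p}{6}+o(1)\Big)d^{3/2}(1-d)^{1/2}n^{7/2},$$
where $\kappa_p$ is given by a system of diffusion equations. For every fixed $\varepsilon>0$, a randomized algorithm with $O(|E|+n\log n)$ arithmetic operations realizes a fraction $1-\varepsilon$ of the optimal gain with high probability. A variant with closed-form update rules realizes 99.97%.

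The main step is to construct an order parameter without gaps for a non-convex spin glass whose configurations are tuples of permutations.

## 1 Introduction

The framework of Sugiyama et al. [24] draws a hierarchical graph by placing its vertices on levels and then ordering each level. Choosing the orderings with the fewest edge crossings is the multi-level crossing minimization problem (MLCM). It is NP-hard already for two levels, one of which is fixed [11].

Random level graphs are a standard benchmark for MLCM [14]. Chimani, Hungerländer, Jünger, and Mutzel [9] used them to compare a semidefinite program (SDP) with branch-and-cut. Their SDP solved dense instances with up to about twenty vertices per level, while branch-and-cut solved none of density 0.2 or more. One purpose of such computations is to learn how far fast heuristics are from the optimum. For larger instances, this leaves two questions: what is the optimum, and can a fast algorithm reach it?

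Approximation factors, such as those of [22], say nothing here, because every ordering of a dense random instance is within a factor $1+o(1)$ of the optimum. Additive schemes for dense arrangement problems [1] likewise control only the leading order. The relevant quantity is the number of crossings saved relative to an arbitrary ordering.

**Contribution.** We answer both questions asymptotically. Let $\mathcal G(p,n,d)$ be the level graph with $p$ levels of $n$ vertices, in which each edge between consecutive levels is present independently with probability $d$. Let $z_*$ be its minimum number of crossings, and put
$$\bar z=(p-1)d^2\binom n2^2,\qquad \Delta_n=\tfrac16\,d^{3/2}(1-d)^{1/2}n^{7/2}.$$
Thus $\bar z$ is the expected number of crossings of a fixed ordering.

**THEOREM 1.1.** *For every $p\ge2$ there is a constant $\kappa_p$, given by (3.8), such that the following holds for $\mathcal G(p,n,d)$ whenever $n\to\infty$ and $nd(1-d)/\log n\to\infty$.*

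*(a) $(\bar z-z_*)/\Delta_n\to\kappa_p$ in probability.*

*(b) For every $\varepsilon>0$ there is a randomized algorithm that, given the graph and $d$, uses $O_{p,\varepsilon}(|E|+n\log n)$ arithmetic operations and with high probability returns an ordering with at most $z_*+\varepsilon\Delta_n$ crossings.*

*(c) We have $0.9769\le \kappa_p/(2+(p-2)\sqrt2)\le0.9773$. With a sufficiently large constant number of rounds, the explicit algorithm of Section 4 returns, with high probability, an ordering with at most $\bar z-0.9997(\bar z-z_*)$ crossings.*

The proof relates MLCM to a spin glass, as Dembo, Montanari, and Sen [10] did for cuts. The algorithm uses the incremental message passing of Montanari [16] and of El Alaoui, Montanari, and Sellke [12]. That method follows an idea of Subag [23], and was adapted to multi-species spherical models in [13].

Its optimality depends on the order parameter having no gaps. For the Sherrington–Kirkpatrick model this was long an assumption, and was proved in 2026 [15, 6, 18]. A convexity argument that excludes gaps appears in [15, 21], and Lemma 3.2 is of the same kind. Those results concern one species of Ising spins. For permutations, the terminal condition of the Parisi equation is itself unknown, and several unequal levels must be synchronized. We handle this with a fixed-point construction and a stronger differential inequality.

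The interaction between levels is non-convex. Our lower bound on $z_*$ therefore uses Mourrat's bound for non-convex models [17]. We combine it with a concavity property, following the strategy of Chen, Issa, and Mourrat [8] for Ising spins. Further non-convex free energies are identified in [4, 7], and [7] treats prescribed empirical spin distributions. With Section 2, that work should give another route to the existence of the limit in (a). Our main point is that this limit is attained efficiently.

Throughout, the levels are $V_1,\dots,V_p$. We write $A$ for the adjacency matrix of the path on $\{1,\dots,p\}$, $T_r=(A\mathbf 1)_r\in\{1,2\}$ for its degrees, and $\xi(m)=\frac12m^\top Am$. Vectors are compared coordinatewise, and $\mu$ is the uniform law on $[-\sqrt3,\sqrt3]$.

## 2 A Bilinear Formulation

We encode an ordering $\pi_r:V_r\to\{1,\dots,n\}$ by its *rank vector*
$$x_r(i)=(2\pi_r(i)-n-1)/\tau,\qquad \tau^2=(n^2-1)/3.$$
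Let $\Pi$ be the set of rank vectors. They have squared norm $n$ and entries in $[-\sqrt3,\sqrt3]$, and their empirical law tends to $\mu$.

Let $G_r$ be the 0-1 matrix of the edges between $V_r$ and $V_{r+1}$, let $J$ be the all-ones matrix, and put $D=nd(1-d)$. For $x\in\Pi^p$ define
$$W_r=\frac{G_r-dJ}{\sqrt D},\qquad H(x)=\sum_{r<p}x_r^\top W_rx_{r+1}.\tag{2.1}$$
The entries of $W_r$ are centered, have variance $1/n$, and are bounded by $D^{-1/2}$. Since $D/\log n\to\infty$, the operator norms $\|W_r\|$ are bounded in mean, and almost surely for large $n$ [3].

**LEMMA 2.1.** *Let $z(x)$ be the number of crossings of the ordering $x$. Then $\max_x|(\bar z-z(x))/\Delta_n-H(x)/n|\to0$ in probability.*

*Proof.* Let $S^r_{ij}=\operatorname{sgn}(\pi_r(i)-\pi_r(j))$, so that $S^r\mathbf 1=\tau x_r$. The number of crossings between levels $r$ and $r+1$ is
$$\frac14\sum_{i\ne j,\ k\ne l}(G_r)_{ik}(G_r)_{jl}\,(1-S^r_{ij}S^{r+1}_{kl}).$$
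Substituting $G_r=dJ+\sqrt DW_r$ gives
$$d^2\binom n2^2+\frac{d\sqrt D}{2}\Big((n-1)^2\,\mathbf 1^\top W_r\mathbf 1-\tau^2x_r^\top W_rx_{r+1}\Big)+O(Dn^2\|W_r\|^2).$$
The error term comes from $|\langle P,WQW^\top\rangle|\le\|W\|^2\|P\|_F\|Q\|_F$. Now $\Delta_n=d\sqrt D\,n^3/6$, so $Dn^2/\Delta_n\le6/\sqrt D$. Finally, $\mathbf 1^\top W_r\mathbf 1$ is centered with variance $n$. ∎

The instances of [9] have exactly $\lfloor dn^2\rfloor$ edges between consecutive levels. Adding or deleting $O(\sqrt{nD})$ random edges, in expectation, converts them into $\mathcal G(p,n,d)$. This changes all crossing counts by $o(\Delta_n)$ with high probability, so our bounds transfer to that model.

Let $H^{\rm G}$ be (2.1) with independent $N(0,1/n)$ entries. Its covariance at $x,x'$ is $n\xi(R)$, where $R_r=x_r\cdot x_r'/n$. Put
$$F_n(\beta)=\frac1{\beta n}\,\mathbb E\log\Big(|\Pi|^{-p}\sum_{x\in\Pi^p}e^{\beta H^{\rm G}(x)}\Big).\tag{2.2}$$

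**LEMMA 2.2.** *If $\limsup_nF_n(\beta)\le c$ for arbitrarily large $\beta$, then $\max H/n\le c+o(1)$ with high probability.*

*Proof.* Split the ranks into $L$ nearly equal intervals. With probability at least $L^{-pn}$, a uniform ordering puts every vertex into the same interval as a maximizer does. Hence $\mathbb E\max H/n$ exceeds the analogue of (2.2) for $H$ by at most $O(1/L)+p\beta^{-1}\log L$.

Now replace the matrix entries by Gaussians one at a time. The first two moments agree, the third absolute moments are $O(n^{-1}D^{-1/2})$, and the third derivatives of the free energy are $O(\beta^2/n)$. By Taylor's formula, the total change is $O(\beta^2/\sqrt D)$. Let $n$, $\beta$, and $L$ tend to infinity in this order. The Efron–Stein inequality gives $\operatorname{Var}(\max H/n)=O(1/n)$, which completes the proof. ∎

## 3 The Diffusion Model

We represent the rank of a typical vertex by the endpoint of a martingale. After constructing these martingales, we derive matching bounds from them. The proofs of Lemmas 3.1–3.4 are in the appendix.

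### 3.1 A single level

Fix $T\in\{1,2\}$ and set
$$\bar\gamma=\sqrt{\pi/108},\qquad S=\sqrt{6/(\pi T)},\qquad \theta=\bar\gamma ST=\sqrt{T/18}\le\tfrac13 .$$
A *profile* is a nondecreasing function $\gamma:[0,T]\to[0,\bar\gamma]$. Let $\mathcal F_T$ be the set of smooth, even, convex functions $f$ such that $f(0)=0$, $\int f''=2\sqrt3$, $|f^{(j)}|\le C_j$ for $j\ge3$, and
$$\frac{2x}{3T}f''(x)\le-f'''(x)\le\frac xTf''(x)\qquad(x\ge0).\tag{3.3}$$
The constants $C_j$ are chosen in Lemma 3.1. The topology is locally uniform convergence of all derivatives.

For a profile $\gamma$ and $f\in\mathcal F_T$, consider the Parisi equation and its diffusion:
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\quad\Phi(T,\cdot)=f;\qquad dX_t=\gamma\Phi_x\,dt+dB_t,\quad X_0=0.\tag{3.4}$$
Write $u=\Phi_x$, $\sigma=\Phi_{xx}$, and $\eta=\Phi_{xxx}$. Inside expectations, these are evaluated at $(t,X_t)$.

**LEMMA 3.1.** *For suitable $C_j$, the set $\mathcal F_T$ is nonempty, convex, and compact, and the following holds.*

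*(i) The function $u$ and its $x$-derivatives are bounded and continuous, and $\sigma>0$. They depend continuously, in the supremum norm, on $(\gamma,f)\in L^1\times\mathcal F_T$.*

*(ii) $X_T$ has a density $\rho$ with $-(\log\rho)''\ge(1-\theta)/T$. The even function $\tilde f$ with $\tilde f(0)=0$ and $\tilde f''=2\sqrt3\rho$ belongs to $\mathcal F_T$ and depends continuously on $(\gamma,f)$.*

Put $\Gamma(t)=\mathbb Eu^2$ and $\chi(t)=\mathbb E\sigma$. Itô's formula gives $du(t,X_t)=\sigma\,dB_t$, so $\Gamma(0)=0$ and $\Gamma'=\mathbb E\sigma^2>0$. If $\tilde f=f$, then $f'$ is the rescaled distribution function of $X_T$. In that case $f'(X_T)$ has law $\mu$, and $\Gamma(T)=1$.

Suppose that $\gamma$ is constant on $(a,b)$. We compare the slopes of $\Gamma$ at the two ends with the secant slope:
$$h^-=\frac{(b-a)\Gamma'(a)}{\Gamma(b)-\Gamma(a)},\qquad h^+=\frac{(b-a)\Gamma'(b)}{\Gamma(b)-\Gamma(a)}.$$

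**LEMMA 3.2.** *If $\gamma$ is constant on $(a,b)$, there is $\lambda\in[0,1)$ with*
$$\frac{(1+\lambda)^2}{h^-}+\frac{(1-\lambda)^2}{h^+}<2.\tag{3.5}$$
*If the constant is $0$, then $h^+>1$.*

**LEMMA 3.3.** *If $\tilde f=f$ and $\gamma=\bar\gamma$ on $(a,T)$, then $h^->1$ for this interval.*

### 3.2 Coupling the levels

**THEOREM 3.1.** *There are profiles $\gamma_r$, functions $f_r\in\mathcal F_{T_r}$, a strictly increasing function $\omega$ on $[0,1]$, and a Lipschitz path $m:[0,1]\to[0,1]^p$ from $\mathbf 0$ to $\mathbf 1$ with the following properties. Every coordinate of $m$ is strictly increasing. With $q=Am$, for all $r$ and $s$,*
$$\tilde f_r=f_r,\qquad\gamma_r(q_r(s))=\omega(s),\qquad\Gamma_r(q_r(s))=m_r(s).\tag{3.6}$$

*Proof.* **A fixed point.** Let $\zeta$ be a measure of mass $\bar\gamma$ on $[0,1]^p$, and let $f_r\in\mathcal F_{T_r}$. Define profiles $\gamma_r(t)=\zeta\{m:(Am)_r\le t\}$. With $\hat\Gamma_r=\Gamma_r/\Gamma_r(T_r)$, define
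$$\Theta(m)=\sum_r\int_0^{m_r}\hat\Gamma_r^{-1}(y)\,dy-\xi(m),\qquad \mathcal M=\operatorname*{argmin}_{[0,1]^p}\Theta.$$
Map $(\zeta,(f_r))$ to the set of all $(\zeta',(\tilde f_r))$ such that $\zeta'$ has mass $\bar\gamma$ and is supported on $\mathcal M$.

With the weak topology on measures, the domain is compact and convex. The values are nonempty and convex. Weak convergence of $\zeta$ implies $L^1$ convergence of the profiles, and hence uniform convergence of $\Theta$ by Lemma 3.1. So the graph is closed, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. At this point $\tilde f_r=f_r$, $\hat\Gamma_r=\Gamma_r$, and $\zeta$ is supported on $\mathcal M$.

**The set $\mathcal M$ is a chain.** The derivative $\partial_r\Theta=\Gamma_r^{-1}(m_r)-(Am)_r$ is nonpositive when $m_r=0$ and nonnegative when $m_r=1$. It therefore vanishes at every minimizer, including those on the boundary. So every point of $\mathcal M\cup\{\mathbf 0,\mathbf 1\}$ satisfies $m_r=\Gamma_r((Am)_r)$ for all $r$.

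If two such points satisfy $m\le m'$ and agree in coordinate $r$, then $(Am)_r=(Am')_r$. They then agree at the neighbors of $r$, and hence everywhere. Since $\Theta$ is submodular, $\mathcal M$ is closed under coordinatewise minima. The minimum of two points agrees with one of them in the first coordinate, and so equals that point. Thus $\mathcal M\cup\{\mathbf 0,\mathbf 1\}$ is a chain, strictly ordered in every coordinate.

**There are no gaps.** Suppose that $m^-<m^+$ lie in this chain, that at least one of them lies in $\mathcal M$, and that $\zeta$ has no mass strictly between them. Put $w=m^+-m^-$. Each $\gamma_r$ is constant between $(Am^-)_r$ and $(Am^+)_r$, and the secant slope of $\Gamma_r$ there is $w_r/(Aw)_r$.

Write $\circ$ for the entrywise product. If $m^\pm\in\mathcal M$, the second-order condition in the feasible direction $\mp\,w\circ c$ reads
$$\sum_rw_r(Aw)_r\frac{c_r^2}{h_r^\pm}\ \ge\ (w\circ c)^\top A(w\circ c)\qquad(c\ge0).\tag{3.7}$$
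We obtain a contradiction in each of three cases.

1. If $m^-\notin\mathcal M$, then $m^-=\mathbf 0$ and the profiles vanish on the gap. By Lemma 3.2, all $h_r^+>1$. This contradicts (3.7) with $c=\mathbf 1$.
2. If $m^+\notin\mathcal M$, then $m^+=\mathbf 1$ and the profiles equal $\bar\gamma$ on the gap. By Lemma 3.3, all $h_r^->1$, which gives the same contradiction.
3. Otherwise take $\lambda=(\lambda_r)$ from Lemma 3.2. Add (3.7) at $m^-$ with $c=\mathbf 1+\lambda$ to (3.7) at $m^+$ with $c=\mathbf 1-\lambda$. By (3.5), the left side is less than $2w^\top Aw$. The right side is $2w^\top Aw+2(w\circ\lambda)^\top A(w\circ\lambda)\ge2w^\top Aw$.

Hence the compact chain $\mathcal M$ contains $\mathbf 0$ and $\mathbf 1$, has no two consecutive points, and is the support of $\zeta$. Parametrize it by the mean $s$ of the coordinates. This gives a Lipschitz path $m(s)$ on $[0,1]$, and we set $\omega(s)=\zeta\{m\le m(s)\}$. ∎

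We fix such a solution and define
$$\kappa_p=\sum_{r=1}^p\int_0^{T_r}\chi_r(t)\,dt.\tag{3.8}$$
Theorem 1.1(a) will show that this value does not depend on the solution chosen.

### 3.3 Lower bound: an affine certificate

To bound $z_*$ from below, we bound $\max H$ from above. For a function $g$ on $\mathbb R^n$ and a standard Gaussian vector $Z$, let
$$P^\gamma_tg(h)=\gamma^{-1}\log\mathbb Ee^{\gamma g(h+\sqrt tZ)},\qquad P^0_tg(h)=\mathbb Eg(h+\sqrt tZ).$$
Let $0=\gamma^0<\dots<\gamma^K<\gamma^{K+1}=\beta$. A *step path* $Q:[0,\beta)\to\mathbb R_+$ takes values $Q^0\le\dots\le Q^K$ on the intervals $[\gamma^k,\gamma^{k+1})$. Define
$$\mathcal S_Qg=\big(P^{\gamma^0}_{Q^0}P^{\gamma^1}_{Q^1-Q^0}\cdots P^{\gamma^K}_{Q^K-Q^{K-1}}g\big)(0).$$
This is $\Phi(0,0)$ for the $n$-dimensional version of (3.4), with horizon $Q^K$, terminal function $g$, and coefficient $\gamma^k$ on $[Q^{k-1},Q^k)$, where $Q^{-1}=0$. Linearizing (3.4) gives
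$$\frac{\partial\mathcal S_Qg}{\partial Q^k}=-\frac{\gamma^{k+1}-\gamma^k}2\,\mathbb E|\nabla\Phi(Q^k,X_{Q^k})|^2\quad(k<K),\qquad
\frac{\partial\mathcal S_Qg}{\partial Q^K}=\frac12\mathbb E\big[\operatorname{tr}\nabla^2g+\gamma^K|\nabla g|^2\big].\tag{3.9}$$
Finally, put
$$\Lambda(h)=\frac1\beta\log\Big(|\Pi|^{-1}\sum_{x\in\Pi}e^{\beta h\cdot x}\Big),\qquad\Psi_n(Q)=\frac1n\mathcal S_Q\Lambda-\frac\beta2Q^K.$$
We use the following consequence of [17, Theorem 1.1]. Appendix A.5 gives the translation.

**THEOREM 3.2** (Mourrat). *Let $a:[0,\beta)\to[0,1]^p$ be a nondecreasing step function with jumps at rational multiples of $\beta$. Suppose that $\limsup_n\Psi_n(Q)+\frac12\int_0^\beta a_rQ\le c_r$ for every $r$ and every step path $Q$. Then*
$$\limsup_nF_n(\beta)\le\sum_rc_r+\frac12\int_0^\beta\big(\xi(\mathbf 1)-\xi(a)\big).$$

The hypothesis concerns all step paths. The next lemma will let us check it at a single one.

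**LEMMA 3.4.** *Let $f\in\mathcal F_T$.*

*(i) Decreasing the profile pointwise does not increase $\Gamma$.*

*(ii) If $\gamma^K\le\bar\gamma$, then $\mathcal S_Qf$ is concave on the cone $0\le Q^0\le\dots\le Q^K$.*

**THEOREM 3.3.** *With high probability, $\max H/n\le\kappa_p+o(1)$.*

*Proof.* **The certificate.** For small $\delta>0$, replace $\omega$ by
$$\omega^\delta(s)=\delta\big\lfloor\omega(\min\{s,1-\delta\})/\delta\big\rfloor\le\omega(s).$$
Let $s_0\le\dots\le s_{K-1}\le1-\delta$ be its jumps of size $\delta$, counted with multiplicity from the value $0$. Put $s_K=1$ and $\gamma^k=k\delta$ for $k\le K$. Keep the functions $f_r$, and mark quantities belonging to the new profiles by a superscript $\delta$. As $\delta\to0$, they converge uniformly to the original ones.

Let $\beta$ be a large multiple of $\delta$. Define step functions $Q_r$ and $a_r$ by $Q_r^k=q_r(s_k)$ and
$$a_r^k=\Gamma_r^\delta(Q_r^k)\quad(k<K),\qquad a_r^K=1-\frac{\chi_r^\delta(T_r)-\gamma^K(1-\Gamma_r^\delta(T_r))}{\beta-\gamma^K}.$$
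By Lemma 3.4(i), $a_r^k\le m_r(1-\delta)<1$ for $k<K$. The numerator above is positive for small $\delta$. So for large $\beta$, the function $a$ is nondecreasing with values in $[0,1]^p$.

**Reduction to the grid.** Let $Q$ be any step path, and let $\bar Q$ be obtained by averaging it over each interval $[\gamma^k,\gamma^{k+1})$. We claim that $\Psi_n(Q)\le\Psi_n(\bar Q)$.

Work on a common refinement of the two grids. We have $\operatorname{tr}\nabla^2\Lambda=\beta(n-|\nabla\Lambda|^2)$. Thus (3.9) shows that the derivative of $\Psi_n$ in a direction $\dot Q$ is $-\frac12\int\Omega\dot Q$, where $\Omega$ is the step function with values $\mathbb E|\nabla\Phi|^2/n$. It is nondecreasing, because $\nabla\Phi(t,X_t)$ is a martingale. Chebyshev's inequality on each interval gives $\int\Omega(Q-\bar Q)\ge0$ along the segment from $\bar Q$ to $Q$. This proves the claim. Moreover, $\int a_rQ=\int a_r\bar Q$.

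**The tangent inequality.** The convex conjugate $f_r^*$ is continuous on $[-\sqrt3,\sqrt3]$, since $f_r''$ has Gaussian tails. For any $x\in\Pi$, Young's inequality gives $\Lambda(h)\le\sum_if_r(h_i)+\sum_if_r^*(x(i))$. The operator $\mathcal S_Q$ is monotone, and additive on functions of separate coordinates. Hence
$$\limsup_n\Psi_n(Q)+\frac12\int a_rQ\ \le\ \int f_r^*\,d\mu+\mathcal S_{\bar Q}f_r-\frac\beta2\bar Q^K+\frac12\int a_r\bar Q .$$
By Lemma 3.4(ii), the right side is concave in $\bar Q$. By (3.9) and the choice of $a_r$, its gradient vanishes at $Q_r$. We may therefore take its value at $Q_r$ as $c_r$. Since $\sum_rT_r=2\xi(\mathbf 1)$, Theorem 3.2 gives
$$\limsup_nF_n(\beta)\le\sum_r\Big(\Phi_r^\delta(0,0)+\int f_r^*d\mu\Big)+\frac12\int_0^\beta\Big(\sum_ra_rQ_r-\xi(a)-\xi(\mathbf 1)\Big).\tag{3.10}$$

**Evaluation.** On $[\gamma^K,\beta)$ the last integrand equals $-\xi(\mathbf 1-a)\le0$, and we discard this part. On the $k$-th interval with $k<K$, it equals $\xi(m(s_k))-\xi(\mathbf 1)+o(1)$ as $\delta\to0$, by (3.6). The remaining integral thus tends to
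$$-\int_0^1\omega(s)\,d\xi(m(s))=-\sum_r\int_0^{T_r}\gamma_r\Gamma_r\,dt,$$
where we used $d\xi(m)=\sum_rm_r\,dq_r$.

On each level, $M=f'(X_T)$ has law $\mu$ and satisfies $f^*(M)=X_TM-f(X_T)$. Itô's formula gives
$$\mathbb E[X_TM]=\int_0^T(\chi+\gamma\Gamma)\,dt,\qquad \mathbb Ef(X_T)=\Phi(0,0)+\frac12\int_0^T\gamma\Gamma\,dt.$$
Hence $\Phi(0,0)+\int f^*d\mu=\int\chi+\frac12\int\gamma\Gamma$. So (3.10) is at most $\kappa_p+o(1)$ as $\delta\to0$, for arbitrarily large $\beta$. Lemma 2.2 finishes the proof. ∎

### 3.4 Upper bound computation

A *scheme* specifies two objects for each level $r$:

- a Lipschitz increasing bijection $q_r:[0,1]\to[0,T_r]$;
- a random variable $M_r=\int_0^{T_r}\sigma_r\,dB$ with law $\mu$, which is a Lipschitz function of the Brownian path in the supremum norm.

We require $\sigma_r$ to be bounded and adapted, and $\chi_r(t)=\mathbb E\sigma_r(t)$ to be positive and continuous. With $m_r(s)=\int_0^{q_r(s)}\mathbb E\sigma_r^2\,dt$, the *value* of the scheme is
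$$\mathrm{val}=\sum_r\int_0^1\chi_r(q_r(s))\sqrt{q_r'(s)\,(Am'(s))_r}\;ds.\tag{3.11}$$
Theorem 3.1 provides a scheme with $M_r=f_r'(X_{T_r})$; the Lipschitz property follows from Gronwall's inequality. Since $Am=q$ for this scheme, its value is $\kappa_p$.

Fix a scheme and a number $K$ of rounds. For level $r$, let $Z_k$ be the increment of $B$ over $[q_r(\frac{k-1}K),q_r(\frac kK)]$, scaled to variance one. Define the Lipschitz functions
$$\psi_{r,k}(Z_1,\dots,Z_k)=\mathbb E[M_r\mid Z_1,\dots,Z_k]-\mathbb E[M_r\mid Z_1,\dots,Z_{k-1}].$$
Write $j\sim r$ for $|j-r|=1$, and define the constants
$$v_{r,k}=\mathbb E\psi_{r,k}^2,\qquad w_{r,k}=\sum_{j\sim r}v_{j,k},\qquad\alpha_{r,k}=\mathbb E[\psi_{r,k}Z_k],\qquad b_{r,k}=\frac{\alpha_{r,k}}{\sqrt{w_{r,k-1}}}\quad(k\ge2).$$
By Itô's isometry, $\alpha_{r,k}$ is the integral of $\chi_r$ over the $k$-th interval, divided by the square root of the interval's length. In particular, $v_{r,k}>0$. Put $W_{r,r+1}=W_r$ and $W_{r+1,r}=W_r^\top$. The algorithm is as follows.

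1. For each level $r$, draw a standard Gaussian vector $z_{r,1}\in\mathbb R^n$.
2. For $k=1,\dots,K$, compute $y_{r,k}=\psi_{r,k}(z_{r,1},\dots,z_{r,k})$ entrywise for all $r$. Then set
$$z_{r,k+1}=w_{r,k}^{-1/2}\sum_{j\sim r}\big(W_{r,j}\,y_{j,k}-b_{j,k}\,y_{r,k-1}\big),$$
omitting the subtracted term for $k=1$.
3. Sort each level $V_r$ by the entries of $y_r=\sum_ky_{r,k}$.

Like a barycenter sweep, a round sums values over the neighbors of each vertex. It takes $O(|E|+n)$ operations.

The analysis uses the following special case of [25, Theorem 2.4].

**THEOREM 3.4** (Wang, Zhong, Fan). *Let $\hat W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered, with variance $1/N$. Assume that $N\max_{i,j}\mathbb E|\hat W_{ij}|^k\to0$ for all $k\ge3$, and that $\|\hat W\|\le C$ almost surely for large $N$. Let side information $I$ be independent of $\hat W$. Assume that the empirical law of its rows converges almost surely, with all moments, to a law with an exponential moment.*

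*Let the functions $U_t(\hat z_1,\dots,\hat z_{t-1},I)$ be continuous, of at most linear growth, and Lipschitz in the $\hat z$'s. Let $(\hat Z_t)$ be centered Gaussian and independent of $I$, with nonsingular covariance given recursively by $\mathbb E\hat Z_s\hat Z_t=\mathbb EU_sU_t$. Applying the $U_t$ entrywise, set*
$$\hat z_t=\hat WU_t-\sum_{s<t}\mathbb E[\partial_sU_t]\,U_s.$$
*Then the empirical law of $(I,\hat z_1,\dots,\hat z_t)$ converges almost surely to that of $(I,\hat Z_1,\dots,\hat Z_t)$ in the quadratic Wasserstein distance.*

**THEOREM 3.5.** *For every scheme, every $\varepsilon>0$, and every sufficiently large fixed $K$, the output $x$ satisfies $H(x)/n\ge\mathrm{val}-\varepsilon$ with high probability.*

*Proof.* Complete the blocks $W_{r,j}/\sqrt p$ to a symmetric matrix $\hat W$ of order $pn$, using independent entries with the same law. Its moments satisfy $N\,\mathbb E|\hat W_{ij}|^k=O(D^{1-k/2})$, and its norm is bounded [3].

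The side information consists of the level indicators and the vectors $z_{r,1}$. Index the iterates by pairs $(j,k)$, ordered first by $k$. Let $U_{j,k}$ equal $\sqrt p\,y_{j,k}$ on level $j$ and zero elsewhere. On level $r$, put $z_{r,k+1}=w_{r,k}^{-1/2}\sum_{j\sim r}\hat z_{j,k}$.

The $U_{j,k}$ are orthogonal, since they have disjoint supports or are distinct martingale differences. By induction, the $\hat Z_{j,k}$ are therefore independent with variances $v_{j,k}$, and on each level the limits $Z_1,Z_2,\dots$ are independent standard Gaussians.

Gaussian integration by parts gives $\mathbb E\partial_l\psi_{j,k}=\mathbb E[\psi_{j,k}Z_l]$, which vanishes for $l<k$. So on a level $r\sim j$, the iteration of Theorem 3.4 is exactly
$$\hat z_{j,k}=W_{r,j}y_{j,k}-b_{j,k}y_{r,k-1},$$
as in step 2. On that level, $\mathbb E[\hat Z_{j,k}\mid Z_1,Z_2,\dots]=v_{j,k}Z_{k+1}/\sqrt{w_{r,k}}$. It follows that
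$$\frac1ny_{r,l}^\top W_{r,j}\,y_{j,k}\ \to\ \mathbf 1_{\{l=k+1\}}\,b_{r,k+1}v_{j,k}+\mathbf 1_{\{l=k-1\}}\,b_{j,k}v_{r,k-1}.$$
Summing over $k$, $l$, and the pairs of consecutive levels gives
$$\frac1nH(y)\to\sum_r\sum_{k=2}^K\alpha_{r,k}\sqrt{w_{r,k-1}}.\tag{3.12}$$

Now let $K\to\infty$. By the Lipschitz property, $e_r=\mathbb E(M_r-\mathbb E[M_r\mid Z_1,\dots,Z_K])^2\to0$. The variable $\psi_{r,k}$ is the conditional expectation, given $Z_1,\dots,Z_K$, of $\int\sigma_r\,dB$ over the $k$-th interval. So $v_{r,k}\le m_r(\frac kK)-m_r(\frac{k-1}K)$, and these deficits sum to $e_r$.

Consequently, the step functions $Kv_{r,\lceil Ks\rceil}$ converge to $m_r'$ in $L^1$. The difference quotients of $q_r$ likewise converge to $q_r'$. Their square roots converge in $L^2$, also after a shift by $1/K$. Hence the right side of (3.12) tends to (3.11).

Sorting realizes the optimal quadratic coupling, so $\limsup_n|x_r-y_r|^2/n\le e_r$. As the norms $\|W_r\|$ are bounded, step 3 changes $H/n$ by $O(\sum_r\sqrt{e_r})+o(1)$. ∎

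*Proof of Theorem 1.1(a) and (b).* Apply Theorem 3.5 to the scheme of value $\kappa_p$, and combine it with Theorem 3.3 and Lemma 2.1.

The finitely many functions $\psi_{r,k}$ depend only on $p$ and $\varepsilon$. They can be approximated in Gaussian $L^2$ by piecewise linear functions with finitely many pieces and uniformly bounded Lipschitz constants. By induction on the rounds, this changes the iterates by an arbitrarily small multiple of $\sqrt n$. Each evaluation then takes a constant number of operations. ∎

## 4 An Explicit Algorithm

The optimal scheme comes from a fixed-point theorem. We now give a closed-form scheme that loses very little. Let $\mathcal N$ be the standard normal distribution function, and take
$$q_r(s)=T_rs,\qquad M_r=\sqrt3\big(2\mathcal N(B_{T_r}/\sqrt{T_r})-1\big).$$
Gaussian integration gives $\chi_r=\sqrt{3/(\pi T_r)}$ and $m_r(s)=\frac6\pi\arcsin\frac s2$. The algorithm is then fully specified by
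$$\sum_{l\le k}\psi_{r,l}=\sqrt3\Big(2\mathcal N\Big(\frac{Z_1+\dots+Z_k}{\sqrt{2K-k}}\Big)-1\Big),\qquad \alpha_{r,k}=\sqrt{\frac3{\pi K}},\qquad v_{r,k}=m_r\big(\tfrac kK\big)-m_r\big(\tfrac{k-1}K\big).$$

*Proof of Theorem 1.1(c).* Put $\Sigma=\sum_r\sqrt{T_r}=2+(p-2)\sqrt2$. By (3.11) and the binomial series,
$$\mathrm{val}=\frac{3\Sigma}\pi\int_0^1\Big(1-\frac{s^2}4\Big)^{-1/4}ds\ge\frac{3\Sigma}\pi\Big(1+\frac1{48}+\frac1{512}+\frac{15}{57344}\Big)>0.97693\,\Sigma.$$
Theorems 3.3 and 3.5 give $\kappa_p\ge\mathrm{val}$.

For the other direction, note that $1-R_rR_{r+1}\le(1-R_r)+(1-R_{r+1})$. So the increments of $H^{\rm G}$ are dominated by those of $\sum_r\sqrt{T_r}\,g_r\cdot x_r$, where the $g_r$ are independent standard Gaussian vectors. The latter process is maximized by sorting. The Sudakov–Fernique inequality and Lemma 2.2 give
$$\kappa_p\le\Sigma\;\mathbb E\big[\sqrt3\,Z(2\mathcal N(Z)-1)\big]=\sqrt{3/\pi}\;\Sigma<0.97721\,\Sigma.$$
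Finally, $0.97693/0.97721>0.9997$. ∎

## 5 Conclusions

For a fixed number of levels and $nd(1-d)\gg\log n$, we have determined how many crossings an optimal ordering saves on a random level graph. A near-linear algorithm achieves all but an arbitrarily small fixed fraction of this saving.

The results are asymptotic. We have not bounded the dependence on $\varepsilon$ or tested the algorithm at the sizes used in [9]. Unlike an SDP, the algorithm does not certify its output on an individual instance. Bounded average degree and levels of very different sizes remain open; the constants in Lemmas 3.3 and 3.4 use $T_r\in\{1,2\}$.

## Appendix

We use the parabolic maximum principle on the line and, for odd functions, on the half-line $x\ge0$. In each application, the solution and the drift grow at most linearly, and the zero-order coefficient is bounded for $t$ away from $0$.

### A.1 Proof of Lemma 3.1

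Integrating (3.3) gives
$$f''(0)e^{-x^2/(2T)}\le f''(x)\le f''(0)e^{-x^2/(3T)}.$$
Hence $0<f''\le S$ and $|f'|\le\sqrt3$. The constraints defining $\mathcal F_T$ are convex. The tail bound and the Arzelà–Ascoli theorem give compactness, and show that convergence in $\mathcal F_T$ implies uniform convergence of $f'$. For large $C_j$, the set contains the function whose second derivative is $2\sqrt3$ times the $N(0,T)$ density.

**The backward equation.** First let $\gamma$ be a step function. On each step, $e^{\gamma\Phi}$ solves the backward heat equation, or $\Phi$ does if $\gamma=0$. So $\Phi$ is even, convex, and smooth in $x$, with bounded derivatives of positive order. With $\mathcal L=\partial_t+\frac12\partial_{xx}+\gamma u\partial_x$, we have
$$\mathcal Lu=0,\qquad\mathcal L\sigma=-\gamma\sigma^2,\qquad\mathcal L\eta=-3\gamma\sigma\eta.\tag{A.1}$$
The maximum principle gives $|u|\le\sqrt3$, $\eta\le0$ for $x\ge0$, and
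$$0<\mathbb E[f''(X_T)\mid X_t=x]\le\sigma\le\frac S{1-\bar\gamma S(T-t)}\le\frac32S.$$
In particular,
$$\gamma\sigma\le\frac1{2T},\qquad0\le\gamma u\le\frac x{2T}\quad(x\ge0).\tag{A.2}$$
For $j\ge3$, the derivative $\partial_x^j\Phi$ solves a linear equation whose coefficients involve only lower derivatives. It is therefore bounded in terms of $C_3,\dots,C_j$, uniformly in $\gamma$.

For a second pair $(\gamma^\circ,f^\circ)$, we have
$$(\mathcal L+\gamma\sigma^\circ)(u-u^\circ)=-(\gamma-\gamma^\circ)u^\circ\sigma^\circ.\tag{A.3}$$
Thus $\|u-u^\circ\|_\infty=O(\|f'-(f^\circ)'\|_\infty+\|\gamma-\gamma^\circ\|_1)$. Interpolation with the derivative bounds gives continuity of all $x$-derivatives. The solution for a general profile is the limit of the solutions for step profiles, and satisfies (3.4) in time-integrated form. This proves (i).

**The density.** Again let $\gamma$ be a step function, viewed as the distribution function of a measure $d\gamma$. Since $d\Phi(s,B_s)=u\,dB_s-\frac12\gamma u^2ds$, the Girsanov density of $X$ up to time $t$ is $\exp\int_0^t\gamma\,d\Phi(s,B_s)$. Summation by parts shows that $X_t$ has density
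$$\rho_t(x)=\frac{e^{-x^2/(2t)+\gamma(t)\Phi(t,x)}}{\sqrt{2\pi t}}\;\mathbb E\exp\Big(-\int_{[0,t]}\Phi\big(s,\tfrac stx+b_s\big)\,d\gamma(s)\Big),\tag{A.4}$$
where $b$ is a Brownian bridge on $[0,t]$. The expectation is even in $x$. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave. So $v=-\partial_x\log\rho_t$ is odd and satisfies
$$v_x\ge\frac1t-\gamma\sigma,\qquad v\ge\frac xt-\gamma u\ge0\quad(x\ge0).\tag{A.5}$$

Formula (A.4) also gives $|v-x/t|\le2\sqrt3\bar\gamma$. By the Fokker–Planck equation, $w=x-tv$ satisfies
$$w_t=\tfrac12w_{xx}-(v+\gamma u)w_x+\gamma u+t\gamma(\sigma v-\eta).$$
The source term is nonnegative for $x\ge0$, and $w\to0$ uniformly as $t\to0$. Hence $w\ge0$ there. At time $T$ we have $\gamma\sigma\le\theta/T$, and obtain
$$v_x\ge\frac{1-\theta}T,\qquad\frac{2x}{3T}\le v\le\frac xT\quad(x\ge0).$$
So $\tilde f$ satisfies (3.3).

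Differentiating the logarithm of (A.4), and using the Gaussian tails of $\rho_T$, bounds $\rho_T^{(j)}$ in terms of the first $j$ derivatives of $\Phi$. Thus $\tilde f^{(j+2)}$ is bounded in terms of the $C_i$ with $i\le j$. We can therefore choose the constants recursively so that $\tilde f\in\mathcal F_T$.

By (i), the law of $X_T$ is weakly continuous in $(\gamma,f)$. Compactness of $\mathcal F_T$ now gives continuity of $\tilde f$ and extends (ii) to all profiles. ∎

### A.2 Proof of Lemma 3.2

**Two integral inequalities.** Let $\gamma$ be a step function, and put $g=t\eta+x\sigma$. By (A.1) and (A.2), for $x\ge0$,
$$\mathcal Lg-\Big(\frac2t-3\gamma\sigma\Big)g=\sigma\Big(-\frac{2x}t+2\gamma\sigma x+\gamma u\Big)\le0 .$$
By (3.3), $g(T,x)\ge0$ for $x\ge0$. The maximum principle therefore gives $0\le-\eta/\sigma\le x/t$ for $x\ge0$. Together with (A.5) and symmetry, this yields, for all $x$,
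$$-\eta v\ge\eta^2/\sigma+\gamma u\eta.$$

Integration by parts reads $\mathbb E[\phi_x]=\mathbb E[\phi v]$. Taking $\phi=u\sigma^{j+1}$ and using $uv\ge0$ gives $\mathbb E[u\sigma^j\eta]\ge-\mathbb E\sigma^{j+2}/(j+1)$. Taking $\phi=\sigma^j\eta$ then gives
$$-\mathbb E[\sigma^j\eta_x]\ge(j+1)\,\mathbb E[\sigma^{j-1}\eta^2]-\frac\gamma{j+1}\mathbb E\sigma^{j+2}\qquad(j=1,2).\tag{A.6}$$
By approximation, (A.6) holds on $(a,b)$ for every profile that is constant there.

**The differential inequality.** On $(a,b)$, Itô's formula and (A.1) give the standard identities (compare [2])
$$\Gamma''=\mathbb E[\eta^2-2\gamma\sigma^3],\qquad\Gamma'''=\mathbb E[\eta_x^2-12\gamma\sigma\eta^2+6\gamma^2\sigma^4].\tag{A.7}$$
Put $Y=\eta_x+2\gamma\sigma^2$. From (A.6) with $j=2$ and $j=1$, respectively,
$$\Gamma'''\ge\mathbb EY^2+\tfrac23\gamma^2\mathbb E\sigma^4,\qquad-\mathbb E[\sigma Y]\ge2\mathbb E\eta^2-\tfrac52\gamma\mathbb E\sigma^3\ge2\Gamma''.$$
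If $\gamma=0$, then $X_t$ is Gaussian. Neither $\eta$ nor $\eta_x$ vanishes identically, since $u$ is bounded and strictly increasing. So in this case $\Gamma'''>0$ and $\Gamma''>0$, and the latter gives $h^+>1$. For every value of $\gamma$, the Cauchy–Schwarz inequality now yields
$$\Gamma'''>0,\qquad\text{and}\qquad\Gamma'\Gamma'''\ge4(\Gamma'')^2\ \text{ wherever }\Gamma''\ge0.\tag{A.8}$$

**The end slopes.** Since $\Gamma'$ is strictly convex, $h^-+h^+>2$. If $h^->h^+$, take $\lambda=(h^--h^+)/(h^-+h^+)$. The left side of (3.5) is then $4/(h^-+h^+)<2$.

If $h^-\le h^+$, consider $\phi=(\Gamma^{-1})'$ on $[\Gamma(a),\Gamma(b)]$. We have
$$\phi'=-\frac{\Gamma''}{(\Gamma')^3},\qquad \phi''=\frac{3(\Gamma'')^2-\Gamma'\Gamma'''}{(\Gamma')^5}.$$
By (A.8), $\phi$ increases strictly on an initial interval, possibly empty, and is strictly concave afterwards. Its chord is nonincreasing, because $h^-\le h^+$. So $\phi$ lies strictly above the chord on the initial interval, and by concavity on the rest of the interior. Comparing their means gives $1/h^-+1/h^+<2$. This is (3.5) with $\lambda=0$. ∎

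### A.3 Proof of Lemma 3.3

Since $\Gamma'''>0$, it suffices to show that $\Gamma''(T-)<0$. At time $T$ we have $\sigma=2\sqrt3\rho$, so $\eta=-\sigma v$. Integration by parts gives $3\mathbb E[x\sigma^2v]=\mathbb E\sigma^2$. Since $v^2\le xv/T$, we get $\mathbb E\eta^2\le\mathbb E\sigma^2/(3T)$. By (A.7), it remains to prove
$$\mathbb E\,g(\bar\gamma T\sigma)>0,\qquad\text{where } g(y)=6y^3-y^2.$$

Caffarelli's contraction theorem [5] states that if $-(\log\rho)''\ge c$, then the increasing map sending a standard Gaussian $Z$ to the law $\rho$ has slope at most $c^{-1/2}$. Under this coupling, with $c=(1-\theta)/T$,
$$\bar\gamma T\sigma\ge bU,\qquad U=e^{-Z^2/2},\qquad b=\theta\sqrt{1-\theta}.$$
For both $T=1$ and $T=2$ we have $b>0.205$.

On $\mathbb R_+$, the function $g$ decreases to $-1/243$ at $y=1/9$ and then increases. Put $\ell(y)=(g(y)+1/243)\mathbf 1_{\{y\le1/9\}}$. Then $\ell$ is nonnegative and nonincreasing, $\int_0^\infty\ell=1/4374$, and $g-\ell$ is nondecreasing.

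The Gaussian tail bound gives $\mathbb P(U\le s)\le s$, so $\mathbb E\ell(bU)\le1/(4374b)$. Using $\mathbb EU^3=1/2$ and $\mathbb EU^2=1/\sqrt3$, we conclude that
$$b\;\mathbb Eg(\bar\gamma T\sigma)\ge b\;\mathbb E(g-\ell)(bU)\ge b^3\Big(3b-\frac1{\sqrt3}\Big)-\frac1{4374}>0.00032-0.00023>0.\qquad∎$$

### A.4 Proof of Lemma 3.4

Monotonicity arguments of this type go back to [19].

(i) If $\gamma^\circ\le\gamma$, then (A.3) gives $0\le u^\circ\le u$ for $x\ge0$. The process $|X_t|$ is a reflected diffusion with drift $\gamma u$. By the comparison theorem for such diffusions, $|X_t^\circ|$ is stochastically smaller than $|X_t|$. Since $u^2$ increases with $|x|$, this proves (i). For step functions, the argument applies to any horizon.

(ii) By (3.9), $-\partial\mathcal S_Qf/\partial Q^k=\mathbb E\,g_k(X_{Q^k})$, where
$$g_k=\tfrac12(\gamma^{k+1}-\gamma^k)\,u(Q^k,\cdot)^2\quad(k<K),\qquad g_K=-\tfrac12\big(f''+\gamma^K(f')^2\big).$$
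All these functions are even and nondecreasing in $|x|$. For $g_K$, this follows from
$$f'''+2\gamma^Kf'f''\le\frac{2x}T\Big(\theta-\frac13\Big)f''\le0\qquad(x\ge0).$$

Let $(\mathcal H_{kl})$ be the Hessian of $\mathcal S_Qf$ in the interior of the cone. Increasing $Q^l$ with $l<k$ leaves $g_k$ unchanged and lowers the profile. By the comparison in (i), $\mathcal H_{kl}\ge0$.

Increasing all $Q^l$ by the same amount also leaves $g_k$ unchanged. It amounts to starting the old diffusion at a random point instead of $0$, which makes its absolute value stochastically larger. So $\sum_l\mathcal H_{kl}\le0$. For every vector $y$, it follows that
$$y^\top\mathcal Hy=\sum_k\Big(\sum_l\mathcal H_{kl}\Big)y_k^2-\sum_{l<k}\mathcal H_{kl}(y_k-y_l)^2\le0.$$
The function and its gradient extend continuously to the closed cone. ∎

### A.5 Derivation of Theorem 3.2

Theorem 1.1 of [17] concerns a centered Gaussian field $H_N$ on tuples of vectors of total squared norm at most $N$, with a reference probability measure $P_N$. Its covariance is $N\hat\xi$, evaluated at the matrix of scalar products divided by $N$. Here $\hat\xi$ may be any polynomial for which such a field exists [17, Section 6].

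The theorem assumes that the cascade transforms of $P_N$ converge to a function $\psi$. Writing $R_{\rm self}$ for the normalized matrix of scalar products of a configuration with itself, it states that
$$\liminf_N-\frac1N\mathbb E\log\int e^{\sqrt{2t}H_N-Nt\hat\xi(R_{\rm self})}\,dP_N\ \ge\ \mathsf f(t,0).$$
The function $\mathsf f$ solves $\partial_t\mathsf f=\int_0^1\hat\xi(\nabla\mathsf f)$ on increasing paths $\mathsf q$ of positive semidefinite matrices, with initial value $\psi$. The nonlinearity is regularized only outside the positive semidefinite matrices with entries in $[-1,1]$. The solution is the limit of viscosity solutions on paths with finitely many equal steps, and these satisfy a comparison principle [17, Section 4].

**The dictionary.** Take $N=pn$ and $H_N=H^{\rm G}$. Place $x_1,\dots,x_p$ in orthogonal blocks of $\mathbb R^N$, and let $P_N$ be uniform on $\Pi^p$. Set $\hat\xi(M)=p\,\xi(\operatorname{diag}M)$ and $t=\beta^2/2$. For other values of $N$, use $n=\lfloor N/p\rfloor$ and rescale the field by a factor tending to one. The left side above is then
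$$\frac{\beta^2}{2p}\xi(\mathbf 1)-\frac\beta p\limsup_nF_n(\beta).$$
By the recursion for Poisson–Dirichlet cascades [20, Chapter 2], the cascade transform at a step path $\mathsf q$ equals $-\frac\beta p\sum_r\Psi_n(Q_r)$, where $\mathsf q_{rr}(s)=\frac{\beta^2}2Q_r(\beta s)$.

**Convergence of $\Psi_n$.** Round the rank vectors of lengths $k$ and $n$ to the same $L\le k$ values, with frequencies that agree as $n\to\infty$. For fixed $Q$ and $\beta$, this changes $\Psi_k$ and $\Psi_n$ by $O(1/L)$.

Split the $n$ coordinates into blocks of length $k$. By the usual bounds on multinomial coefficients, all full blocks have exactly the prescribed frequencies with probability at least $(k+1)^{-Ln/k}e^{-o(n)}$. Additivity of $\mathcal S_Q$ over blocks gives
$$\liminf_n\Psi_n(Q)\ge\Psi_k(Q)-O\big(1/L+Lk^{-1}\log k\big).$$
Letting $k\to\infty$ and then $L\to\infty$ proves convergence.

**Comparison.** The hypothesis of Theorem 3.2 says that $\psi\ge\mathsf g(0,\cdot)$, where
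$$\mathsf g(t,\mathsf q)=-\frac\beta p\sum_rc_r+\frac1p\int_0^1\Big(\sum_ra_r(\beta s)\,\mathsf q_{rr}(s)+t\,\xi(a(\beta s))\Big)ds.$$
This affine function solves the equation classically on every uniform grid that contains the jumps of $a(\beta\,\cdot)$. Its slope $\operatorname{diag}(a)/p$ is nonnegative and nondecreasing, so its outward normal derivatives on the boundary of the cone are nonpositive. It is therefore a subsolution.

Comparison and passage to the limit along these grids give $\mathsf f(t,0)\ge\mathsf g(t,0)$. At $t=\beta^2/2$, this is the conclusion of Theorem 3.2. ∎
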